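# Learning to Coordinate Anonymously:

Claude

*Autonomous unpublished manuscript*

# A Lower Bound for Large Teams with Many Actions

## Abstract

In a repeated common-interest game, $n$ agents with $k$ actions each can be sure of finding an optimal joint action in $k^n$ rounds, provided that they share an ordering of the agents. We ask how reliably they can meet this deadline when they are anonymous and observe only their payoffs. For every fixed $k\ge 32$, we show that any algorithm fails in some game with probability at least $k^{-1}-k^{-3}+k^{-6}-k^{-10}+\cdots$, up to an error that vanishes as $n$ grows. In this range of $k$, the bound can be attained in the limit if and only if $k$ is a prime power. In that case it is attained by a simple algorithm in which each agent plays a random affine function of the round number.

## 1. Introduction

A distributed learning system is often built from identical components. They run one program and pursue one goal, but none of them knows its place in the team. If they also cannot see each other's actions, even trying every joint action once becomes a coordination problem.

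Brafman and Tennenholtz (2003) showed that this obstacle does not prevent polynomial-time learning in common-interest stochastic games. Their agents emulate a central learner when they share an ordering, and they guess an ordering when they do not. For repeated games they propose a simpler method: play at random for a while, and then return to the best round seen. With $n$ agents and $k$ actions each, an ordered team finishes an exhaustive search in $k^n$ rounds. By that time, random play has missed a unique optimum with probability about $1/e$. How much of this loss can a better algorithm recover?

The closest earlier results come from extremal combinatorics. In our language, Das and Mészáros (2018) bound the probability that anonymous agents with no feedback try *all* joint actions in $k^n$ rounds. They show that linear functions attain their bound when $k$ is a prime power. Alon, Sivashankar and Zhu (2024) extend the binary case. Other work studies optimal linear codes under random sampling of coordinates (Gross et al., 2026), and error exponents for symmetry breaking with informative feedback (Zhang, Combes & Yang, 2026). These results leave our question open, for two reasons. (1) A learner needs only the optimal joint action, so an algorithm that always skips a few joint actions could be excellent. For $k=2$ the two criteria disagree: with large teams, affine functions are best for trying everything, yet random play finds a given joint action more often. (2) A lower bound must cover nonlinear algorithms, and games whose feedback reveals nothing until the optimum is found.

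In this paper we prove that for fixed $k\ge32$ and $n\to\infty$, the worst-case failure probability at the deadline $k^n$ is at least $f(k)-o(1)$, where

$$f(k)=\sum_{i\ge1}(-1)^{i-1}k^{-i(i+1)/2}=\frac1k-\frac1{k^3}+\frac1{k^6}-\cdots .$$

If $k$ is a prime power, random affine functions attain this value. With 32 actions, for example, the limiting failure probability can be reduced from $0.367\ldots$ to $0.0312\ldots$, and no further. If $k\ge32$ is not a prime power, every algorithm stays a positive distance above $f(k)$ for large $n$. The reason is that attaining the bound would produce a three-dimensional affine geometry of order $k$.

The affine algorithm uses a classical idea, familiar from linear hashing (Carter & Wegman, 1979) and from the construction of Das and Mészáros. Our contribution is the lower bound and the characterization of when it is attained.

Section 2 defines the model. Section 3 states and proves the bounds. Section 4 considers partially ordered teams, small action sets and a consequence for erasure coding. The affine algorithm is analyzed in the Appendix.

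## 2. Background

We use the repeated-game model of Brafman and Tennenholtz, with $n$ players.

### 2.1 Game Definitions

Each agent has the action set $[k]=\{1,\dots,k\}$. A *common-interest game* assigns a payoff in $[0,1]$ to every joint action in $[k]^n$, and all agents receive this payoff. The game is unknown and is played repeatedly. Monitoring is *imperfect*: an agent sees only its own actions and the payoffs.

A *needle game* pays 1 for a single joint action and 0 for all others. A repeated game is an ergodic stochastic game with one state. Hence, a lower bound for needle games also applies to algorithms designed for common-interest stochastic games.

**Definition 1** *An algorithm is* anonymous *if all agents run the same program, with independent and identically distributed private randomness. The program may depend on $n$, $k$, the round number and a public random string, but not on the index of the agent.*

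### 2.2 Assumptions, Complexity and Optimality

We place no limit on computation or memory. An algorithm *fails* if the agents play a suboptimal joint action in some round after round $k^n$. Let $F(n,k)$ be the infimum, over anonymous algorithms, of the worst-case failure probability. For a team with a common ordering, the corresponding quantity is 0.

Our lower bound concerns the event that the agents earn nothing in the first $k^n+1$ rounds of a game of value 1. It therefore applies equally to criteria based on average reward.

Until the needle is found, an agent's actions depend only on its random choices. This leads to the following notion.

**Definition 2** *A* schedule *on a finite set $R$ of rounds is a random map $x:R\to[k]$. For independent copies $x_1,\dots,x_b$ of $x$, let*

$$V_b(R)=\mathbb E\,\bigl|\{(x_1(t),\dots,x_b(t)):t\in R\}\bigr|.$$

*The schedule is* cohesive *if $\Pr[x(t)=x(t')]\ge1/k$ for all distinct $t,t'\in R$.*

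Thus $V_b(R)$ is the expected number of joint actions that $b$ agents try. We have $V_0(R)=1$ for nonempty $R$, and $V_b(\emptyset)=0$. A subset of $R$ always carries the restricted schedule, and restriction preserves cohesion. The function $V_b$ is monotone under inclusion, and $V_b(R)\le\min(|R|,k^b)$. The sets $R_a=x^{-1}(a)$ are the *classes* of $x$. Conditioning on the first agent gives

$$V_b(R)=\mathbb E\sum_{a\in[k]}V_{b-1}(R_a).\tag{1}$$

We compare $V_b$ with the numbers defined by $c_{0,j}=c_{b,0}=1$ and

$$c_{b,j}=k^{-j}c_{b-1,j}+(1-k^{-j})\,k\,c_{b-1,j-1}.\tag{2}$$

When $k$ is a prime power, $c_{b,j}$ is the value of $V_b$ for a uniformly random affine function on $\mathbb F_k^j$. Put $s_j=c_{j,j}/k^j$. The Appendix shows that for every integer $k\ge2$,

$$c_{b,j-1}\le c_{b,j}\le k\,c_{b,j-1},\qquad c_{b,j}\le k^b,\qquad s_j\ge1-\frac1k,\qquad |s_j-(1-f(k))|\le2k^{-j}.\tag{3}$$

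Throughout, $\rho=1-1/k$, $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. Constants in $O(\cdot)$ may depend on $k$.

## 3. The Bounds

Our main result is the following.

**Theorem 1** *Fix an integer $k\ge32$. There is a constant $\zeta(k)\ge0$, positive exactly when $k$ is not a prime power, such that the following hold for $n\ge2$.*

*(a) For every anonymous algorithm there is a needle game in which the agents earn nothing during the first $k^n+1$ rounds with probability at least*

$$f(k)+\zeta(k)-O\!\left(\frac{\log^2n}{n}\right).$$

*(b) If $k$ is a prime power, there is an anonymous algorithm that fails with probability at most $f(k)+2k^{-n}$ in every repeated common-interest game.*

**Corollary 1** *For $k\ge32$, we have $\lim_{n\to\infty}F(n,k)=f(k)$ if and only if $k$ is a prime power.*

**Proof:** The event in (a) implies failure. For prime powers, the bounds in (a) and (b) have the same limit. Otherwise $\liminf_n F(n,k)\ge f(k)+\zeta(k)>f(k)$. □

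Part (b) is proved in the Appendix. We prove (a) in five cases. Cases 1–3 concern cohesive schedules, for which the bounds have no error term. Case 4 removes the cohesion assumption, and Case 5 passes from schedules to learning algorithms. We assume $k\ge32$ unless stated otherwise.

The idea is as follows. The agents would like each map to split the rounds evenly, but cohesion forces the class sizes to vary. An affine function supplies all of this variance through a rare event, in which it is constant. We show that this is the cheapest way to supply it.

A constant map leaves the same set of rounds to fewer agents, so the induction must also control $V_b$ for smaller $b$. For $j\ge1$, define

$$\Delta_{b,j}(R)=V_b(R)-c_{b,j},\qquad \Gamma_j(R)=\max_{0\le b<j}\Delta_{b,j}(R)^+,$$

$$\Phi_j(R)=\Delta_{j,j}(R)+w_j\Gamma_j(R),\qquad\text{where}\quad 1+w_j=\prod_{i>j}(1-k^{-i})^{-1}.$$

Since $\prod_{i\ge2}(1-k^{-i})\ge1-\frac1{k(k-1)}$, we have $0<w_j<0.002$. Let $H_j(\kappa,\eta)$ be the assertion that every cohesive schedule on every finite set $R$ satisfies

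$$\Phi_j(R)\le0.57\,d-\kappa|d|-\eta,\qquad\text{where } d=|R|-k^j.$$

The term $\kappa|d|$ charges for uneven splits. The constant $\eta$ will be zero until Case 3.

We also keep track of equality. We consider only maps that have positive probability, and call a singleton a *0-flat*. For $j\ge1$, a set of $k^j$ rounds is a *$j$-flat* if:

- any two of its rounds receive the same action with probability exactly $1/k$;
- $x$ is constant on it with probability $k^{-j}$;
- whenever $x$ is not constant on it, all $k$ of its classes are $(j-1)$-flats.

**Case 1: A cohesive schedule and one agent.**

**Lemma 1** *$H_1(0.39,0)$ holds. If a cohesive schedule has $|R|=k$ and $\Phi_1(R)=0$, then $R$ is a 1-flat.*

**Proof:** Here $\Gamma_1=0$ and $c_{1,1}=k-\rho$. Let $m=|R|=k+d$ and $m_a=|R_a|$. Cohesion gives

$$\mathbb E\sum_a m_a(m_a-1)\ge\frac{m(m-1)}k.\tag{4}$$

Suppose $1\le m\le k$. The number of nonempty classes is $m-\sum_a(m_a-1)^+$, and $(m_a-1)^+\ge m_a(m_a-1)/m$. Hence $V_1(R)\le m-(m-1)/k$, which is also true for $m=0$. Thus for $d\le 0$,

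$$\Phi_1(R)\le\rho d\le0.96\,d .$$

Equality at $d=0$ requires equality in (4), and requires $m_a\in\{0,1,k\}$ always. These conditions make $R$ a 1-flat.

Now suppose $d>0$, and let $y\le k-1$ be the number of empty classes. For given $y$, the sum in (4) is largest when all nonempty classes but one are singletons. Therefore

$$\sum_a m_a(m_a-1)\le(d+y)(d+y+1)\le d(d+1)+y(k+2d).$$

Combining this with (4) gives

$$\Phi_1(R)=\rho-\mathbb Ey\le\rho\,\frac{d(d+1)}{k+2d}.$$

If $d\le\sqrt k$, then $\frac{d+1}{k+2d}\le\frac{\sqrt k+1}{k+2\sqrt k}\le\frac1{\sqrt k}$. If $d>\sqrt k$, we use $\Phi_1(R)\le\rho$. In both cases $\Phi_1(R)\le d/\sqrt k\le0.18\,d$. □

**Case 2: A cohesive schedule and any number of agents.** The next lemma is the main step.

**Lemma 2** *Let $j\ge2$, $0.34\le\kappa\le0.39$ and $0\le\eta\le k^{j-3}$. Then $H_{j-1}(\kappa,\eta)$ implies*

$$H_j\bigl(\kappa-1.2\,k^{-j/2},\ k(1-k^{-j})\eta\bigr).$$

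*Suppose further that $\eta=0$, and that under a cohesive schedule every set of size $k^{j-1}$ with $\Phi_{j-1}=0$ is a $(j-1)$-flat. Then under a cohesive schedule every set of size $k^j$ with $\Phi_j=0$ is a $j$-flat.*

**Proof:** Fix a cohesive schedule on $R$, and write

$$K=k^j,\quad h=K/k,\quad m=|R|=K+d,\quad \varepsilon=|d|/K,\quad \Gamma=\Gamma_j(R),\quad w=w_{j-1}.$$

We must show that

$$X:=\Phi_j(R)-\bigl(0.57\,d-\kappa|d|-k(1-1/K)\eta\bigr)\le1.2\,|d|/\sqrt K.$$

If $|d|<\sqrt K$, let $C$ be the event that some class has more than $0.58K$ rounds. If $|d|\ge\sqrt K$, let $C$ be the empty event. Let $z$ be the number of rounds outside a largest class. Put $d_a=|R_a|-h$, so that $\sum_a d_a=d$, and define $y\ge0$ by $\sum_a|d_a|=|d|+2y$. Finally, set

$$\theta=\Pr[C],\qquad u=1-K\theta,\qquad r=\mathbb E[z\mathbf 1_C],\qquad Y=\mathbb E[y\mathbf 1_{C^c}].$$

For a $j$-flat we have $u=r=Y=0$.

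*The recursion.* For $1\le b\le j$, let $g_b=k\,c_{b-1,j-1}-c_{b-1,j}$. By (3),

$$0\le g_b\le\rho k^b,\qquad g_j\ge(1-2/k)K,\qquad \Gamma\le K/k^2.\tag{5}$$

For the last inequality, note that $\Delta_{b,j}(R)\le k^b-c_{b,b}\le k^{b-1}$ when $b<j$.

On $C$, the largest class contributes at most $V_{b-1}(R)\le c_{b-1,j}+\Gamma$ to the sum in (1). The other classes contribute at most $z$ in total. Subtracting (2) from (1), we obtain

$$\Delta_{b,j}(R)\le\theta\Gamma+\frac{u g_b}K+r+\mathbb E\Bigl[\mathbf 1_{C^c}\sum_a\Delta_{b-1,j-1}(R_a)\Bigr].\tag{6}$$

Applying this for $1\le b<j$ gives

$$\Gamma\le\theta\Gamma+\frac{u^+}k+r+\mathbb E\Bigl[\mathbf 1_{C^c}\sum_a\Gamma_{j-1}(R_a)\Bigr].\tag{7}$$

Here we also used that $\Delta_{0,j}(R)\le0$ and that the right side is nonnegative.

Add $w$ times (7) to (6) with $b=j$. Since $w_j=w-(1+w)/K$ and $\theta=(1-u)/K$, the result is

$$\Phi_j(R)\le u\,\frac{g_j-(1+w)\Gamma}K+\frac{wu^+}k+(1+w)r+\mathbb E\Bigl[\mathbf 1_{C^c}\sum_a\Phi_{j-1}(R_a)\Bigr].\tag{8}$$

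By $H_{j-1}(\kappa,\eta)$, the last term is at most

$$(1-\theta)(0.57\,d-\kappa|d|-k\eta)-2\kappa Y.$$

Also, since $0.57+\kappa\le 1$,

$$-\theta(0.57\,d-\kappa|d|-k\eta)\le\theta(|d|+k\eta)=(1-u)(\varepsilon+\eta/h).$$

It follows that

$$X\le\varepsilon+uB+\frac{wu^+}k+1.002\,r-0.68\,Y,\qquad B=\frac{g_j-(1+w)\Gamma}K-\varepsilon-\frac\eta h.\tag{9}$$

If $|d|\ge\sqrt K$, then $u=1$ and $r=0$. By (5) and (9), $X\le\rho+w/k\le1\le|d|/\sqrt K$, as required.

From now on $|d|<\sqrt K$, so $\varepsilon\le1/k\le1/32$. By (5), we have $B+w/k\le1$ and $B\ge1-3/k-2.002/k^2>0.9$. Hence

$$X\le\varepsilon+u^+-0.9\,u^-+1.002\,r-0.68\,Y.\tag{10}$$

*The variance.* Let

$$Q=\sum_a|R_a|^2-\frac{m^2}k=\sum_a d_a^2-\frac{d^2}k.$$

By cohesion, $\mathbb EQ=\rho m+KS$ for some $S\ge0$. Moreover, $S=0$ exactly when every pair of rounds agrees with probability $1/k$.

On $C$, we have $\sum_a|R_a|^2\le(m-z)^2+z^2=m^2-2z(m-z)$. Therefore

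$$Q\le\rho m^2-1.16Kz.$$

Off $C$, the positive $d_a$ are at most $0.58K-h$, and the negative ones have absolute value at most $h$. The absolute values sum to $y$ in one of these two groups, and to $y+|d|$ in the other. For $\ell\ge0$, numbers in $[0,A]$ with sum $y+\ell$ have squares summing to at most

$$(y+\ell)\min(y+\ell,A)\le\ell(y+\ell)+yA.$$

Applying this to both groups gives

$$Q\le d^2+y(0.58K+|d|).$$

Take expectations, divide by $K$, and write $v=m/K$. We obtain

$$\rho v+S\le(1-u)\rho v^2-1.16\,r+\varepsilon|d|+(0.58+\varepsilon)Y.$$

Since $|v-1|=\varepsilon\le 1/k$, we have $\rho v\le1$, and so $\rho v(v-1)\le\varepsilon$. Thus

$$0\le\varepsilon+\varepsilon|d|-S-\rho v^2u-1.16\,r+(0.58+\varepsilon)Y.\tag{11}$$

*Combining the two.* Note that $(31/32)^3\le\rho v^2\le33/32$ and $0.58+\varepsilon<0.612$. If $u\ge0$, add $1.1$ times (11) to (10). If $u<0$, add $0.87$ times (11) instead. The resulting coefficients are at most the following.

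| Term | $u\ge0$ | $u<0$ |
|---|---|---|
| $\lvert u\rvert$ | $1-1.1\,(31/32)^3$ | $-0.9+0.87\,(33/32)$ |
| $r$ | $1.002-1.1\cdot1.16$ | $1.002-0.87\cdot1.16$ |
| $Y$ | $-0.68+1.1\cdot0.612$ | $-0.68+0.87\cdot0.612$ |
| $S$ | $-1.1$ | $-0.87$ |

Every entry is strictly negative. (For the first, $1.1\cdot31^3=32770.1>32768=32^3$.) The remaining terms sum to at most

$$\varepsilon+1.1(\varepsilon+\varepsilon|d|)\le\Bigl(\frac{2.1}{\sqrt K}+1.1\Bigr)\frac{|d|}{\sqrt K}\le\frac{1.2\,|d|}{\sqrt K}.$$

This proves the first assertion.

For the second, suppose that $\eta=d=\Phi_j(R)=0$. Then $X=0$, and the negative coefficients force $u=r=Y=S=0$. Thus $x$ is constant with probability $1/K$, it otherwise splits $R$ evenly, and every pair agrees with probability $1/k$. Each class of an even split has $\Phi_{j-1}\le0$. By (8), each must have $\Phi_{j-1}=0$, and so is a $(j-1)$-flat. Hence $R$ is a $j$-flat. □

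Define

$$\kappa_j=0.39-1.2\sum_{i=2}^jk^{-i/2}.$$

Since $1.2\sum_{i\ge2}32^{-i/2}<0.046$, we have $\kappa_j>0.344$ for all $j$. Lemmas 1 and 2 now give $H_j(\kappa_j,0)$ for every $j\ge1$, together with the description of equality. In particular, every cohesive schedule on $k^n$ rounds has $V_n\le c_{n,n}$. For prime powers $k\ge32$, affine functions are therefore exactly optimal among cohesive schedules on $k^n$ rounds, for every $n$.

**Case 3: A cohesive schedule when $k$ is not a prime power.** We need a result from finite geometry. A *linear space* is a system of points and lines in which any two points lie on exactly one line. A *subspace* is a set that contains the line through any two of its points.

We use the finite case of a theorem of Buekenhout (1969). Suppose that a finite linear space has three non-collinear points and at least four points on each line. Suppose also that any three non-collinear points generate a subspace that is an affine plane. Then the space is either an affine plane or the affine space $\mathbb F_q^e$, for some prime power $q$ and some $e\ge3$.

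**Lemma 3** *If a 3-flat exists, then $k$ is a prime power.*

**Proof:** Let $R$ be a 3-flat, and call the 1-flats contained in it *lines*. On a line, every map is either constant or a bijection onto $[k]$.

Take distinct $t,t'\in R$. Since $1/k>k^{-3}$, some map that is not constant on $R$ puts them in one class, which is a 2-flat. Since $1/k>k^{-2}$, a second map cuts out of this 2-flat a line $L$ containing both. These two maps are constant on every line through $t$ and $t'$. Every such line is therefore contained in $L$, and equals $L$. So $R$ is a linear space with $k$ points per line, and every class of every map is a subspace.

Next take a line $L$ and a point $t\notin L$. Count the $t'\in L$ with $x(t')=x(t)$. The count is 1 if $x$ is a bijection on $L$. It is $k$ if $x$ is constant on $L\cup\{t\}$, and it is 0 otherwise. Its expectation is 1, so

$$\Pr[x\text{ is constant on }L\cup\{t\}]=k^{-2}>k^{-3}.$$

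Hence $L\cup\{t\}$ lies in a class $P$ with $k^2$ points. Each point of $P$ is on $k+1$ lines of $P$. Exactly one of them misses a given line not containing that point, so $P$ is an affine plane.

The subspace $W\subseteq P$ generated by $L\cup\{t\}$ has at least $1+k(k-1)>k+1$ points. A point of $P\setminus W$ would be joined to these points by distinct lines, which is impossible. Thus $W=P$.

Buekenhout's theorem now applies. The space $R$ is not a plane, since it has $k^3$ points. So $k$ is the order of a finite field. □

A related connection, between optimal universal hash families and resolvable designs, appears in Stinson (1994).

Suppose that $k$ is not a prime power. The cohesive schedules on a fixed set of $k^3$ rounds form a compact polytope, on which $\Phi_3$ is continuous. By Case 2 and Lemma 3, $\Phi_3$ is negative throughout this polytope. Choose $0<\eta_3\le0.001$ such that $\Phi_3\le-\eta_3$ there.

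Sets of any other size have $|d|\ge1$, so $H_3(\kappa_3-0.001,\eta_3)$ holds. Since $\kappa_j-0.001>0.34$, Lemma 2 yields $H_j(\kappa_j-0.001,\eta_j)$ for all $j\ge3$, where

$$\frac{\eta_j}{k^j}=\frac{\eta_3}{k^3}\prod_{i=4}^j(1-k^{-i})\ge\frac{\eta_3}{2k^3}.$$

The condition $\eta_{j-1}\le k^{j-3}$ holds at each step, because $\eta_{j-1}\le k^{j-4}\eta_3$.

Set $\zeta(k)=\eta_3/(2k^3)$ in this case, and set $\zeta(k)=0$ for prime powers. Since $\Delta_{j,j}\le\Phi_j$, Cases 2 and 3 show that for $j\ge3$ every cohesive schedule satisfies

$$V_j(R)\le(s_j-\zeta(k))\,k^j+0.57\,(|R|-k^j).\tag{12}$$

**Case 4: An arbitrary schedule.** We condition on all but a few of the agents, as Alon et al. (2024) do for their criterion. The point here is that the resulting sets of rounds are usually almost cohesive. Two rounds that agree with probability noticeably below $1/k$ are too unlikely to remain together.

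**Lemma 4** *Let $k\ge2$, $j\ge1$ and $\sigma\ge1/2$. Suppose that every cohesive schedule satisfies $V_j(R)\le sk^j+\sigma(|R|-k^j)$. Then for $n>j$ and $0<\xi<1$, every schedule on a finite set $\Omega$ satisfies*

$$V_n(\Omega)\le\bigl(s+j\xi+5k^{2j}(1-\xi)^{n-j}\bigr)k^n+\sigma(|\Omega|-k^n).$$

**Proof:** Write $\Lambda(m)=sk^j+\sigma(m-k^j)$. Taking $R=\emptyset$ shows that $s\ge\sigma$, so $\Lambda(m)\ge0$ for all $m\ge0$. If $|\Omega|>3k^n$, the claim follows from $V_n(\Omega)\le k^n$. Assume that $|\Omega|\le3k^n$.

The first $n-j$ maps divide $\Omega$ into $k^{n-j}$ cells, some possibly empty, and $V_n(\Omega)$ is the expected sum of $V_j$ over these cells. Call a pair of rounds *bad* if it agrees with probability less than $(1-\xi)/k$. Call a cell bad if it contains a bad pair. The expected number of bad cells is at most

$$\binom{|\Omega|}2\Bigl(\frac{1-\xi}k\Bigr)^{n-j}\le5k^{n+j}(1-\xi)^{n-j}.$$

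A bad cell $R$ satisfies $V_j(R)\le k^j\le\Lambda(|R|)+k^j$.

On any other cell $R$, modify the schedule by replacing $x$ with a constant map with probability $\xi$. Every pair now agrees with probability at least $\xi+(1-\xi)^2/k\ge1/k$, so the modified schedule is cohesive. The probability that any of $j$ independent maps is replaced is at most $j\xi$. Hence the original schedule satisfies $V_j(R)\le\Lambda(|R|)+j\xi k^j$.

Summing over the cells proves the lemma, because $\Lambda$ is affine. □

Apply Lemma 4 to (12), with $j=\max(3,\lceil\log_kn\rceil)$ and $\xi=3j\ln k/(n-j)$. For large $n$ we have $0<\xi<1$, and $k^{2j}(1-\xi)^{n-j}\le k^{-j}\le1/n$. Using (3), every schedule satisfies

$$\frac{V_n(\Omega)}{k^n}\le1-f(k)-\zeta(k)+O\!\left(\frac{\log^2n}n\right)+0.57\Bigl(\frac{|\Omega|}{k^n}-1\Bigr).\tag{13}$$

Enlarging the implied constant covers the remaining $n\ge2$.

**Case 5: An arbitrary anonymous algorithm.** Fix the public random string. Run each agent for $k^n+1$ rounds, reporting payoff 0 in every round. This produces $n$ independent copies of one schedule on $\Omega=\{1,\dots,k^n+1\}$.

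In a needle game, the actual play coincides with this run up to and including the first round in which the needle is played. For a uniformly random needle, the probability of earning anything is therefore $V_n(\Omega)/k^n$. This is bounded by (13), whose last term is now $0.57k^{-n}$.

Averaging over the public string preserves the bound. Some needle is found with at most the average probability, and this completes the proof of Theorem 1(a). □

## 4. Discussion

For prime powers $k\ge32$, we have determined how far the random-play algorithm of Brafman and Tennenholtz can be improved for large teams at the deadline $k^n$. No use of nonlinear schedules, public randomness or additional computation lowers the limiting failure probability below $f(k)$. By (13), extending the deadline to $(1+o(1))k^n$ does not lower it either.

The lower bound survives when most agents have identities. Suppose that only $m\ge2$ of the $n$ agents share a program, and that the others run arbitrary programs with independent private randomness. In Case 5, condition on the maps of the other agents. They divide the rounds into $k^{n-m}$ cells of average size $k^m+k^{m-n}$. Apply (13) to each cell, with $m$ in place of $n$, and take the average. For $k\ge32$, the worst-case failure probability is still at least $f(k)+\zeta(k)-O(\log^2m/m)$.

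Some restriction on $k$ is necessary. For $k=2$, random play has limiting failure probability $1/e$, which is below $f(2)=0.389\ldots$. We have not optimized the threshold 32, and we do not know whether the theorem holds for $3\le k\le31$.

A weaker bound holds for every $k\ge2$. The proof of Lemma 1 shows that cohesive schedules satisfy $V_1(R)\le c_{1,1}+\rho(|R|-k)$. Lemma 4 with $j=1$ and $\xi=n^{-1/2}$ then gives $F(n,k)\ge1/k-1/k^2-o(1)$.

The result also has a coding interpretation. Regard the $k^n$ rounds as equally likely messages, and the $n$ maps as independently generated symbols of a fountain code. A receiver that knows the maps and sees their values decodes correctly with probability $V_n/k^n$, under optimal decoding. For prime powers $k\ge32$, random linear fountain codes are thus asymptotically optimal at zero overhead among all such codes, including nonlinear ones.

When $k$ is not a prime power, our constant $\zeta(k)$ comes from compactness, and we have not determined the optimal failure probability. If $k=q_1\cdots q_l$ is a product of coprime prime powers, independent affine functions in the $l$ components succeed with limiting probability $\prod_i(1-f(q_i))$. For $k\equiv2\pmod4$, this is worse than random play. Whether any anonymous algorithm does better than random play for such $k>2$, as $n$ grows, is a question we leave open.

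## Appendix A. The Affine Algorithm

Let $k$ be a prime power. The program fixes an identification of the first $k^n$ rounds with $\mathbb F_k^n$. Each agent identifies its own actions with $\mathbb F_k$ in any way.

**Initialize:** Choose $\alpha\in\mathbb F_k^n$ and $\beta\in\mathbb F_k$ privately, independently and uniformly.

**Explore:** In round $t\in\mathbb F_k^n$, play $\langle\alpha,t\rangle+\beta$. Remember the action played in the earliest round with the highest payoff so far.

**Exploit:** After round $k^n$, always play the remembered action.

All agents see the same payoffs, so they return to the same round. They succeed whenever an optimal joint action was tried.

We first prove (3) for every integer $k\ge2$. The calculation is the standard one for ranks of random matrices, written so that it needs no field. Consider the Markov chain that starts at $D_0=j$ and, from state $D$, stays put with probability $k^{-D}$ and otherwise moves to $D-1$. Conditioning on the first step and comparing with (2) shows that

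$$c_{b,j}=\mathbb E\,k^{j-D_b}.$$

In particular, $c_{b,j}\le k^b$.

The chains started at $j$ and $j-1$ can be coupled so that their difference is always 0 or 1. While they differ, let the higher chain stay put only if the lower one does. Once they meet, move them together. This gives $c_{b,j-1}\le c_{b,j}\le k\,c_{b,j-1}$.

Let $P_i(z)=\prod_{l=0}^{i-1}(z-k^l)$. The identity $(z-1)P_i(z/k)=k^{-i}(z-k^i)P_i(z)$ implies

$$\frac1zP_i(z)+\Bigl(1-\frac1z\Bigr)P_i(z/k)=k^{-i}P_i(z).$$

Hence $\mathbb E\,P_i(k^{D_b})=k^{-bi}P_i(k^j)$.

For $z\in\{1,k,k^2,\dots\}$, we also have the finite expansion

$$\frac1z=\sum_{i\ge0}(-1)^ik^{-i(i+1)/2}P_i(z).$$

Indeed, its $i$th term is $A_i-A_{i+1}$, where $A_i=(-1)^ik^{-i(i-1)/2}P_i(z)/z$. Substituting $z=k^{D_j}$ and taking expectations yields

$$s_j=\sum_{i=0}^j(-1)^ik^{-i(i+1)/2}\prod_{l=0}^{i-1}(1-k^{l-j}).$$

The terms alternate in sign and decrease in absolute value, so $s_j\ge1-1/k$. The product vanishes for $i>j$, and for every $i$ it differs from 1 by at most $k^{i-j}$. Therefore

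$$|s_j-(1-f(k))|\le k^{-j}\sum_{i\ge1}k^{-i(i-1)/2}\le2k^{-j}.$$

This proves (3). The guarantee of the algorithm is as follows.

**Theorem 2** *For every prime power $k$ and every $n$, the affine algorithm fails with probability at most $1-s_n\le f(k)+2k^{-n}$ in every repeated common-interest game.*

**Proof:** Reveal the agents' linear forms one at a time. A new form vanishes on a given $D$-dimensional subspace with probability $k^{-D}$. So the dimension of their common kernel follows the chain above, started at $n$.

The joint actions tried form a uniformly random translate of a subspace of size $k^{n-D_n}$. Any fixed joint action is therefore tried with probability $\mathbb E\,k^{-D_n}=s_n$. □
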